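# Two-Way Wiretap Channel under Mixed Secrecy with a Limited Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-way wiretap channel (TW-WC) in which only User 1's message must be secret and User 1 may adapt only between $T$ rounds, whose boundaries are fixed in advance. Known key-exchange constructions lose a fraction $1/T$ of the rate to initialization. We ask how much of this loss is necessary. We give a $T$-round inner bound for every discrete memoryless TW-WC. We prove that it is the $T$-round capacity region for two classes: channels with deterministic, non-interfering legitimate links and an arbitrary eavesdropper, and pairs of independent, physically degraded wiretap links. In both classes, either adaptation does not increase User 1's secrecy capacity, or every additional round strictly increases it. The gap to unlimited adaptation is governed by a convex function of one variable. The gap decays exponentially exactly when this function has a sharp minimum, and has order $1/T$ exactly when the minimum is flat. At a nondegenerate smooth interior minimum it has order $1/T^2$, with an explicit constant attained by sine-squared round lengths. All three laws occur.

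**Index Terms:** two-way wiretap channel, one-sided secrecy, adaptive coding, round complexity, capacity region.

## I. Introduction

In Shannon's two-way channel [1], each user may choose its inputs according to the outputs it has received. Such adaptation is useless on a pair of independent one-way links if only reliability is required. It becomes useful in the presence of an eavesdropper, because a user can encrypt with a key that it has just received. For Wyner's degraded wiretap channel [2] with secure rate-limited feedback, this strategy is optimal [3].

The TW-WC was introduced by Tekin and Yener [4]. He and Yener [5] gave outer bounds and a two-phase key-exchange scheme, and showed that ignoring feedback can cause an unbounded loss. Multiround key exchange was developed in [6], [7], and was applied to weak one-sided secrecy in [8].

Chen and Hayashi [9] treated strong one-sided, or mixed, secrecy. Their construction has $T$ rounds of equal length. The first round only delivers a key, so the rates are multiplied by $(T-1)/T$, and the loss is removed by letting $T$ grow. Their subsequent paper [10] separates adaptive from non-adaptive codes on a family of binary channels with noiseless legitimate links, and finds the non-adaptive capacity region of one member. These works give no converse that depends on the number of rounds.

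In this paper, we ask what the capacity is when $T$ is fixed. For the two classes in the abstract, we obtain the following answers.

1. The $T$-round capacity region is a minimum over $T$ cuts, one for each round (Theorem 2). User 2 never needs to adapt. The first class contains every channel with noiseless legitimate links.
2. User 1's secrecy capacity is either constant in $T$ or strictly increasing for all $T$ (Theorem 3).
3. The necessary loss can be exponentially small, of order $1/T^2$, or of order $1/T$ (Theorem 4). With deterministic links, User 1's secrecy capacity has a loss of order $1/T$ only if an exact equality holds between two entropies (Corollary 1).

Round constraints have been studied for other tasks. For key agreement over two degraded links, one round suffices [11], in contrast to item 2. Key generation from sources with limited interaction is treated in [12]. The $r$-round information complexity of AND converges at rate $\Theta(1/r^2)$ [13], which is the closest analogue of item 3 known to us. Our coding scheme uses the key chaining of [6]–[9], the use of one message as a key for another as in [14], the interference-assisted secrecy rate of [15], and the random-binning method of [16].

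Section II gives the model. Section III presents the code, and Section IV proves the converse. Section V compares different numbers of rounds, and Section VI concludes. Two longer proofs are placed in the appendices.

## II. Channel Model and Preliminaries

### A. Formulation

The channel $P_{Y_1Y_2Z|X_1X_2}$ is memoryless and has finite alphabets. Logarithms are to base 2, and $h$ is the binary entropy function. User $i$ holds $\Omega_i$, which consists of a uniform message $M_i$ and private randomness. The variables $\Omega_1$ and $\Omega_2$ are independent.

A *$T$-round code* of length $N$ has fixed boundaries $0=m_0\le m_1\le\dots\le m_T=N$. In round $t$, that is, for $m_{t-1}<j\le m_t$,

- $X_{1,j}$ is a function of $(\Omega_1,Y_1^{m_{t-1}})$;
- $X_{2,j}$ is a function of $(\Omega_2,Y_2^{j-1})$.

Thus only User 1 is restricted. User $i$ decodes the other message from $(\Omega_i,Y_i^N)$.

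A rate pair $(R_1,R_2)$ is achievable if the average error probability and $I(M_1;Z^N)$ both tend to zero. Let $\mathcal C_T$ be the closure of the set of pairs achievable with $T$ rounds. Let $\mathcal C_\infty$ be the corresponding region for fully adaptive codes, which have $T=N$.

### B. Preliminaries

As in [9], let $\mathcal Q$ be the set of distributions $P=P_{V_1}P_{V_2}P_{X_1|V_1}P_{X_2|V_2}$ on finite alphabets, and put
$$A=I(V_1;Y_2|X_2),\qquad B=I(V_2;Y_1|X_1),\qquad C=I(V_1;Z).$$
Also put $L=I(V_2;Z|V_1)$ and $J=I(V_1;V_2|Z)$. Define
$$g=\big[A-C-\min\{[L-B]^+,J\}\big]^+,\qquad a=A-g,\qquad b=[B-L]^+ .$$
Here $g$ is the rate that User 1 can protect directly, and $a$ is its remaining rate, which is available for ciphertext. The part of User 2's rate $B$ that can serve as a key is $b$.

Write $q(P)=(g,a,b,B)$. For $\mathcal P\subseteq\mathcal Q$, let $\mathcal K(\mathcal P)$ be the closed convex hull of $\{q(P):P\in\mathcal P\}$. This set is compact.

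**Class I (deterministic links).** There are surjections $f_i:\mathcal X_i\to\mathcal V_i$ such that, with $V_i=f_i(X_i)$,
$$Y_2=\varphi_2(V_1,X_2),\qquad Y_1=\varphi_1(V_2,X_1),$$
where each $\varphi_i$ is injective in its first argument. The eavesdropper's channel $P_{Z|X_1X_2}$ is arbitrary. Let $\mathcal P$ consist of all product inputs with these $V_i$. Since $B=H(V_2)\ge L$,
$$g=H(V_1|Z),\qquad g+a=H(V_1),\qquad g+b=H(V_1,V_2|Z).\tag{1}$$

**Class II (parallel degraded links).** Here $Z=(Z_1,Z_2)$, and the channel is $P_{Y_2Z_1|X_1}P_{Y_1Z_2|X_2}$. In each link, one of the two outputs is a physically degraded version of the other. Let $\mathcal P$ consist of all product inputs with $V_i=X_i$. Since $J=0$,
$$g=I(X_1;Y_2|Z_1),\qquad g+a=I(X_1;Y_2),\qquad b=I(X_2;Y_1|Z_2).\tag{2}$$

For either class, we write $\mathcal K=\mathcal K(\mathcal P)$.

Finally, $|S|$ denotes the length of a bit string $S$. We write $d(S|W)$ for the total variation distance between $P_{SW}$ and the product of the uniform distribution with $P_W$.

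## III. Adaptive Coding with $T$ Rounds

### A. One-block code

**Lemma 1.** Let $(g,a,b,B)\in\mathcal K(\mathcal Q)$ and $\delta>0$. For all large $n$, there is a non-adaptive code of length $n$ in which User 1 sends $(S,F)$ and User 2 sends $(K,O)$. These are independent uniform bit strings with
$$|S|\ge n(g-\delta),\quad |F|\ge n(a-\delta),\quad |K|\ge n(b-\delta),\quad |K|+|O|\ge n(B-\delta).$$
The error probability and $d(S,K|Z^n)$ are exponentially small in $n$.

*Proof.* See Appendix A. ∎

### B. Code construction

A *schedule* consists of a probability vector $(\tau_1,\dots,\tau_T)$ and points $q_t=(g_t,a_t,b_t,B_t)\in\mathcal K(\mathcal Q)$. Its $k$-th *cut* is
$$\Gamma_k=\sum_{t=1}^T\tau_tg_t+\sum_{t<k}\tau_tb_t+\sum_{t>k}\tau_ta_t,\qquad 1\le k\le T.\tag{3}$$
Round $k$ contributes neither key nor ciphertext to this cut.

In round $t$, use the code of Lemma 1 for $q_t$ with length $\lfloor\tau_tN\rfloor$ and strings $S_t,F_t,K_t,O_t$. Fill the at most $T$ remaining channel uses with fixed symbols.

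*Encoding at User 2.* All of $(K_t,O_t)$ is message. No separate key is sent.

*Encoding at User 1.* Set $e_0=0$ and
$$e_k=\min\Big\{e_{k-1}+|F_k|,\ \sum_{t<k}|K_t|\Big\}.$$
In round $t$, User 1 sends the message bits $S_t$ and a further $e_t-e_{t-1}$ message bits $U_t$. It adds $U_t$ modulo 2 to unused bits of its estimates of $K_1,\dots,K_{t-1}$. It then appends fresh random bits to form $F_t$.

*Decoding.* Each user decodes the other's strings, and User 2 removes the key bits.

Unrolling the recursion gives
$$e_T=\min_k\Big\{\sum_{t<k}|K_t|+\sum_{t>k}|F_t|\Big\}.\tag{4}$$

### C. Exponential evaluation

**Lemma 2.** For a fixed schedule and fixed $\delta$, the error probability and $I(M_1;Z^N)$ are exponentially small in $N$.

*Proof.* As in [9], first consider the ideal process in which User 1 uses the true keys. Since $U_t$ is fresh, $F_t$ is uniform and independent of the past. Each round therefore has the law in Lemma 1, and the total error probability is exponentially small.

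Let $Z[t]$ be the eavesdropper's output in round $t$. Let $\Sigma_t$ consist of User 1's message bits sent in rounds $1,\dots,t$ and the key bits still unused after round $t$. Write $\Sigma_{t-1}=(\Sigma',K')$, where $K'$ is consumed in round $t$. Then $\Sigma_t=(\Sigma',U_t,S_t,K_t)$.

Suppose $\Sigma_{t-1}$ were exactly uniform and independent of $Z[1:t-1]$. Then $(\Sigma',U_t,F_t)$ would also be uniform and independent of $Z[1:t-1]$. Hence $(S_t,K_t,Z[t])$ would be independent of $(\Sigma',U_t,Z[1:t-1])$. Total variation does not increase under a stochastic map, so in the ideal process
$$d(\Sigma_t|Z[1:t])\le d(\Sigma_{t-1}|Z[1:t-1])+d(S_t,K_t|Z[t]).$$
Thus $d(M_1|Z^N)$ is exponentially small.

The actual process agrees with the ideal one until the first decoding error, so the same conclusion holds for it. Since $|M_1|=O(N)$, continuity of conditional entropy gives the bound on the leakage. ∎

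### D. Achievable secrecy region

For a compact convex set $\mathcal K'$, let $\mathcal R_T(\mathcal K')$ be the set of nonnegative pairs satisfying
$$R_1\le\min_{1\le k\le T}\Gamma_k,\qquad R_2\le\sum_t\tau_tB_t$$
for some schedule with points in $\mathcal K'$. The possible vectors $(\tau_t,\tau_tq_t)_{t\le T}$ form a compact convex set. Hence $\mathcal R_T(\mathcal K')$ is compact and convex.

**Theorem 1.** For every TW-WC and every $T$, we have $\mathcal R_T(\mathcal K(\mathcal Q))\subseteq\mathcal C_T$. This is achieved with a non-adaptive User 2.

*Proof.* By (4), the two messages have at least $N(\min_k\Gamma_k-2\delta)-O(1)$ and $N(\sum_t\tau_tB_t-\delta)-O(1)$ bits. Apply Lemma 2 and let $\delta\to0$. Smaller rates are obtained by treating surplus message bits as private randomness. ∎

**Remark 1.** Equal rounds with a single point $q(P)$ give
$$R_1=g+(1-1/T)\min\{a,b\},\qquad R_2=B.\tag{5}$$
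We have $g+a=A$ and $g+b\ge A+B-I(V_1,V_2;Z)$. As $T\to\infty$, (5) therefore covers the adaptive region of [9], [10], without its constraint $R_1+R_2\le A+B-C$.

## IV. Capacity Regions

**Theorem 2.** For every channel in Class I or Class II and every $T\ge1$,
$$\mathcal C_T=\mathcal R_T(\mathcal K).$$
Moreover, $\mathcal C_\infty$ is the union over $(g,a,b,B)\in\mathcal K$ of the rectangles $0\le R_1\le g+\min\{a,b\}$, $0\le R_2\le B$. The converses also hold under weak secrecy, $I(M_1;Z^N)=o(N)$.

*Proof.* Achievability follows from Theorem 1 and (5). For the converse, we attach a point $(g^j,a^j,b^j,B^j)\in\mathcal K$ to each time $j$. We then show that $NR_2\le\sum_jB^j+o(N)$ and that, for every $k$,
$$NR_1\le\sum_{j\le m_{k-1}}(g^j+b^j)+\sum_{m_{k-1}<j\le m_k}g^j+\sum_{j>m_k}(g^j+a^j)+o(N).\tag{6}$$
The $o(N)$ terms will not depend on $k$.

*Step 1: Conditional independence in Class I.* User 1's view is equivalent to $\Omega_1$ and the past values of $V_2$, and likewise for User 2.

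Let $m_{t-1}\le i\le m_t$. The event $\{V_1^i=v_1^i,\ V_2^{m_{t-1}}=v_2^{m_{t-1}}\}$ is the intersection of two events:

- User 1, when given $v_2^{m_{t-1}}$, produces $v_1^i$;
- User 2, when given $v_1^{m_{t-1}}$, produces $v_2^{m_{t-1}}$.

The first depends only on $\Omega_1$, and the second only on $\Omega_2$. Therefore
$$I(\Omega_1;\Omega_2\,|\,V_1^i,V_2^{m_{t-1}})=0.\tag{7}$$

For $j$ in round $t$, put $Q_j=(V_1^{j-1},V_2^{m_{t-1}})$. Given $Q_j$, each input $X_{i,j}$ is a function of $\Omega_i$, so the two inputs are conditionally independent. Attach to $j$ the average of $q(P_{X_{1,j}X_{2,j}|Q_j})$ over $Q_j$. Its coordinates are those in (1), conditioned on $Q_j$.

*Step 2: The cuts in Class I.* The variable $Q_j$ is a function of $(\Omega_2,V_1^{j-1})$. Fano's inequality and the chain rule therefore give
$$NR_1\le I(M_1;\Omega_2,V_1^{m_k})+\sum_{j>m_k}H(V_{1,j}|Q_j)+o(N).$$
Let $\Pi=(V_1^{m_k},V_2^{m_{k-1}})$. By (7),
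$$I(M_1;\Omega_2,V_1^{m_k})=I(M_1;\Pi)\le I(M_1;Z^N)+H(\Pi|Z^N).$$
Expanding in time order and dropping conditions gives
$$H(\Pi|Z^N)\le\sum_{j\le m_{k-1}}H(V_{1,j},V_{2,j}|Z_j,Q_j)+\sum_{m_{k-1}<j\le m_k}H(V_{1,j}|Z_j,Q_j).$$
This proves (6). Since $Q_j$ is also a function of $(\Omega_1,V_2^{j-1})$,
$$NR_2\le H(V_2^N|\Omega_1)+o(N)\le\sum_jH(V_{2,j}|Q_j)+o(N).$$

*Step 3: The cuts in Class II.* Attach to $j$ the point $q(P_{X_{1,j}}P_{X_{2,j}})$. Within each round, perform all uses of User 1's link before all uses of User 2's link. This preserves the joint law, because User 1's inputs depend only on earlier rounds.

Let $\mathsf A,\mathsf B,\mathsf E$ be the current views of User 1, User 2 and the eavesdropper. Initially $I(\mathsf A;\mathsf B|\mathsf E)=0$. Consider one use of User 1's link, with input $X$ and outputs $Y,Z'$. As in [17], [18],
$$I(\mathsf A;\mathsf B,Y|\mathsf E,Z')\le I(\mathsf A,Z';\mathsf B|\mathsf E)+H(Y|Z')-H(Y|X,Z')=I(\mathsf A;\mathsf B|\mathsf E)+I(X;Y|Z').$$
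The same bound holds for the other link with the users exchanged.

Stop after User 1's transmissions in round $k$. Then $\mathsf B=(\Omega_2,Y_2^{m_k})$, and (2) gives
$$I(M_1;\mathsf B)\le I(M_1;\mathsf E)+I(\mathsf A;\mathsf B|\mathsf E)\le o(N)+\sum_{j\le m_k}g^j+\sum_{j\le m_{k-1}}b^j.$$
For $j>m_k$, we have $I(M_1;Y_{2,j}|\Omega_2,Y_2^{j-1})\le I(X_{1,j};Y_{2,j})=g^j+a^j$. Fano's inequality now gives (6). In the same way, $NR_2\le\sum_jI(X_{2,j};Y_{1,j})+o(N)$.

*Step 4: Averaging.* Put $\tau_t=(m_t-m_{t-1})/N$, and let $q_t$ be the average of the points attached to round $t$. Then (6) reads $R_1\le\Gamma_k+o(1)$. Compactness gives $\mathcal C_T\subseteq\mathcal R_T(\mathcal K)$.

For $T=N$, let $(\bar g,\bar a,\bar b,\bar B)\in\mathcal K$ be the average of all attached points. Then $\Gamma_1\le\bar g+\bar a$ and $\Gamma_N\le\bar g+\bar b$, which proves the converse for $\mathcal C_\infty$. ∎

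When User 2's link is noiseless and secret, the Class II limit $T=\infty$ recovers the formula of [3].

## V. Comparisons among Numbers of Rounds

Throughout this section, the channel belongs to Class I or Class II. Fix $\mu\ge0$, and define
$$\Lambda_T=\max_{\mathcal C_T}(R_1+\mu R_2),\qquad \Delta_T=\Lambda_\infty-\Lambda_T.$$
For $\mu=0$, $\Lambda_T$ is User 1's secrecy capacity.

Put $c=g+\mu B$. From now on, a *point* is a triple $q=(c,a,b)$ arising from $\mathcal K$, and cuts are formed with $c$ in place of $g$. Thus $\Lambda_T=\max\min_k\Gamma_k$ and $\Lambda_1=\max c$.

### A. A dual formula

For $0\le u\le v\le1$, define
$$\ell_q(u)=c+ua+(1-u)b,\qquad \psi(u)=\max_q\ell_q(u),\qquad \Psi(u,v)=\max_q\,[c+ua+(1-v)b].$$
Both $\psi$ and $\Psi$ are convex. The function $\Psi$ is nondecreasing in $u$ and nonincreasing in $v$, and $\Psi(u,u)=\psi(u)$.

**Lemma 3.** We have $\Lambda_\infty=\min_u\psi(u)$ and
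$$\Lambda_T=\min_{0=u_0\le u_1\le\dots\le u_T=1}\ \max_{1\le t\le T}\Psi(u_{t-1},u_t).\tag{8}$$
The minimum is unchanged if $u_0$ and $u_T$ are allowed to vary in $[0,1]$.

*Proof.* Let $\lambda$ be a probability vector on the cuts, and put $u_t=\sum_{k\le t}\lambda_k$. Then
$$\sum_k\lambda_k\Gamma_k=\sum_t\tau_t\,[c_t+u_{t-1}a_t+(1-u_t)b_t].$$
This is bilinear in $\lambda$ and $(\tau_tq_t)_t$, so the minimax theorem gives (8). Applying the same theorem to $\Lambda_\infty=\max_q\min_u\ell_q(u)$ gives the first formula. The last assertion follows from the monotonicity of $\Psi$. ∎

We call $(u_{t-1},u_t)$ the $t$-th *step* of the sequence.

### B. The round hierarchy

**Theorem 3.**

1. For $\mu=0$, either $\Lambda_1=\Lambda_\infty$, or $\Lambda_1<\Lambda_2<\Lambda_3<\cdots$.
2. For any $\mu$, if $\Lambda_T=\Lambda_\infty$ for some finite $T$, then $\Lambda_2=\Lambda_\infty$. Hence either $\mathcal C_2=\mathcal C_\infty$, or $\mathcal C_T\ne\mathcal C_\infty$ for every finite $T$.

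*Proof.*

*Step 1: A sufficient condition for $\Lambda_1=\Lambda_\infty$.* Let $\mu=0$, and let $q$ attain $\Psi(u,v)$. We claim that $\Lambda_1=\Lambda_\infty$ in each of the following cases:

- the channel is in Class I, $u>0$ and $a=0$;
- the channel is in Class II, $v<1$ and $b=0$.

The point $q$ is a finite convex combination of points given by distributions in $\mathcal P$. Each of these has the same properties, so we may assume that $q$ comes from a single $P$.

In Class II, $b$ depends only on $P_{X_2}$, and $(g,a)$ only on $P_{X_1}$. Since $v<1$, $P$ maximizes $b$. Hence $b$ vanishes identically, which proves the claim.

In Class I, $P$ maximizes
$$uH(V_1)+(v-u)H(V_1|Z)+(1-v)H(V_1,V_2|Z).$$
The last two terms are nonnegative and concave in $P_{X_1}$. Suppose some value of $V_1$ had probability zero. Giving it probability $\epsilon$ would gain order $\epsilon\log(1/\epsilon)$ in the first term and lose $O(\epsilon)$ in the others. So $V_1$ has full support.

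Now $a=I(V_1;Z)=0$ says that all rows of $P_{Z|V_1}$ are equal. Make $V_1$ uniform while keeping $P_{X_1|V_1}$ and $P_{X_2}$. This gives $g=\log|\mathcal V_1|\ge\Lambda_\infty$, which proves the claim.

*Step 2: Reaching the limit.* Suppose $\Lambda_T=\Lambda_\infty$. Take an optimal schedule and delete its empty rounds, so that we may assume all $\tau_t>0$. Let $u^*$ minimize $\psi$. Then
$$\Lambda_\infty\le u^*\Gamma_1+(1-u^*)\Gamma_T=\sum_t\tau_t\ell_{q_t}(u^*)-u^*\tau_1a_1-(1-u^*)\tau_Tb_T.$$
Since $\ell_{q_t}(u^*)\le\Lambda_\infty$, every $q_t$ attains $\psi(u^*)$, and $u^*a_1=(1-u^*)b_T=0$.

Choose $\tau\in[0,1]$ with $\tau b_1=(1-\tau)a_T$. Use $q_1$ and $q_T$ in two rounds of lengths $\tau$ and $1-\tau$. Both cuts equal
$$\tau\,[c_1+(1-u^*)b_1]+(1-\tau)[c_T+u^*a_T]=\Lambda_\infty.$$
This proves part 2, since the regions are convex and are determined by their weighted maxima.

If $\mu=0$, we even have $\Lambda_1=\Lambda_\infty$. Indeed, $u^*=0$ gives $c_T=\Lambda_\infty$, and $u^*=1$ gives $c_1=\Lambda_\infty$. For $0<u^*<1$, Step 1 applies to $q_1$ or $q_T$.

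*Step 3: No plateau below the limit.* Let $\mu=0$, and suppose $\Lambda_T=\Lambda_{T+1}=R<\Lambda_\infty$. Take a sequence $u_0,\dots,u_{T+1}$ attaining (8) for $T+1$ rounds. It is strictly increasing, because $\Psi(u,u)>R$.

For $1\le j\le T$, deleting $u_j$ leaves a sequence with $T$ steps. Its $j$-th step is $(u_{j-1},u_{j+1})$, and its other steps have $\Psi\le R$. Suppose $\Psi(u_{j-1},u_{j+1})<R$ for every $j$. By convexity, the average of these $T$ sequences would then have $\Psi<R$ on every step. This contradicts $\Lambda_T=R$.

Hence some $j$ and $q$ satisfy $c+u_{j-1}a+(1-u_{j+1})b\ge R$. It follows that
$$R\ge\Psi(u_{j-1},u_j)\ge R+(u_{j+1}-u_j)b,\qquad R\ge\Psi(u_j,u_{j+1})\ge R+(u_j-u_{j-1})a.$$
Thus $a=b=0$, and $q$ attains both maxima. Since $0<u_j<1$, Step 1 gives $\Lambda_1=\Lambda_\infty$, a contradiction. Steps 2 and 3 together prove part 1. ∎

### C. Rate of convergence

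Assume $\Lambda_1<\Lambda_\infty$. Let $[u_-,u_+]$ be the set of minimizers of $\psi$, and define
$$\beta=\min\big\{\min\{a,b\}:\ c+\min\{a,b\}=\Lambda_\infty\big\}>0.$$
This is the least encrypted rate at which $\Lambda_\infty$ is attained. We call the minimum of $\psi$ *sharp* if $\psi(u)\ge\Lambda_\infty+\gamma|u-u^*|$ on $[0,1]$ for some $u^*$ and some $\gamma>0$.

**Theorem 4.** Assume $\Lambda_1<\Lambda_\infty$.

**(a)** We have $\Delta_T\le\beta/T$ and
$$\lim_{T\to\infty}T\Delta_T=\beta\,(u_+-u_-).$$

**(b)** Suppose that $\psi(u)=\Lambda_\infty+(\kappa+o(1))(u-u^*)^2$ as $u\to u^*$, where $0<u^*<1$ and $\kappa>0$. Suppose also that only one point attains $\psi(u^*)$. Then
$$\lim_{T\to\infty}T^2\Delta_T=\frac{\pi^2\beta^2}{\kappa}.$$
This constant is attained with round lengths $\tau_t\propto\sin^2\frac{\pi(t+s)}{T+2s}$, where $s=\lceil T^{1/4}\rceil$.

**(c)** We have $\limsup_T\Delta_T^{1/T}<1$ if and only if the minimum is sharp. For a sharp minimum at $u^*=0$, the limit of $\Delta_T^{1/T}$ is the least value of $b/a$ among the points attaining $\psi(0)$. For a sharp minimum at $u^*=1$, it is the least value of $a/b$ among those attaining $\psi(1)$.

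*Proof.* See Appendix B. ∎

**Corollary 1.** In Class I with $\mu=0$, we have $\Delta_T=o(1/T)$ unless
$$\Lambda_\infty=\log|\mathcal V_1|=\max\{H(V_1,V_2|Z):P\in\mathcal P,\ V_1\text{ uniform}\}.$$
In particular, the loss is $o(1/T)$ whenever secrecy costs User 1 any rate.

*Proof.* By Theorem 4(a), we may assume $u_-<u_+$. Let $P$ attain $\psi(w)$ for some $w\in(u_-,u_+)$. Its line
$$\ell(u)=uH(V_1)+(1-u)H(V_1,V_2|Z)$$
touches $\psi$ inside the flat part. Hence the line is constant, and $P$ attains $\psi(u)$ on all of $[u_-,u_+]$.

By Step 1 above, $V_1$ has full support. With $P_{X_1|V_1}$ and $P_{X_2}$ fixed, both entropies are smooth in $P_{V_1}$. Stationarity for two values of $u$ forces $H(V_1)$ to be stationary, so $V_1$ is uniform. Thus $\Lambda_\infty=H(V_1,V_2|Z)=\log|\mathcal V_1|$.

Any other distribution with uniform $V_1$ satisfies $\ell(w)\le\log|\mathcal V_1|$. Since $w<1$, it has $H(V_1,V_2|Z)\le\log|\mathcal V_1|$. ∎

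### D. Examples

**Example 1 (binary links).** Let $Y_2=X_1$ and $Y_1=X_2$ be binary. The eavesdropper sees $X_1$ and $X_2$ through independent binary symmetric channels, with crossover probabilities $p_1\in[0,1/2)$ and $p_2\in(0,1/2]$.

Uniform inputs simultaneously maximize $g$, $g+a$, $g+b$ and $B$, so they are optimal in every round. They give $g=h(p_1)$, $a=1-h(p_1)$ and $b=h(p_2)$. The lengths $\tau_t\propto(b/a)^t$ make all cuts equal. The weights $\lambda_k\propto(a/b)^k$ make $\sum_k\lambda_k\Gamma_k$ independent of $\tau$, so these lengths are optimal. Hence $\mathcal C_T$ is the rectangle
$$R_1\le g+b-\frac{b^T}{\sum_{i=0}^{T-1}a^ib^{T-1-i}},\qquad R_2\le1.$$
The gap is exponentially small for $a\ne b$, and equals $b/T$ for $a=b$.

On this channel, every $P\in\mathcal Q$ has $A-C\le H(X_1|Z)\le g$. The adaptive region of [9], [10] therefore satisfies $R_1+R_2\le1+g$. Two rounds already give the larger sum-rate $1+g+ab/(a+b)$.

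**Example 2 (the inverse-square law).** Let $Y_2=X_1\in\{0,1,2\}$ and $Y_1=X_2\in\{0,1\}$. The eavesdropper learns whether $X_1=2$, and sees $X_2$ through an erasure channel with erasure probability $\varepsilon>0$. Take $\mu=0$.

With $p=\Pr\{X_1=2\}$, we have $a=h(p)$, $g\le1-p$ and $b\le\varepsilon$. Equality holds when $X_1$ is balanced on $\{0,1\}$ and $X_2$ is uniform. Therefore
$$\psi(u)=1+u\log(1+2^{-1/u})+(1-u)\varepsilon.$$
The maximizing probability is $p_u=1/(1+2^{1/u})$, and
$$\psi'(u)=h(p_u)-\varepsilon,\qquad\psi''(u)=p_u(1-p_u)\,u^{-3}\ln2.$$

For every $\varepsilon<h(1/3)$, let $p\in(0,1/3)$ solve $h(p)=\varepsilon$. Then $\Lambda_1=1$ and $\Lambda_\infty=1-p+\varepsilon$, and Theorem 4(b) gives
$$\Delta_T\sim\frac{2\pi^2\varepsilon^2}{(\ln2)\,p(1-p)\log^3\frac{1-p}{p}}\cdot\frac1{T^2}.$$
For $\varepsilon>h(1/3)$, Theorem 4(c) gives $\Delta_T^{1/T}\to h(1/3)/\varepsilon$. The inverse-square law thus holds on a whole interval of channels.

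## VI. Conclusion

We determined the $T$-round mixed-secrecy capacity region for deterministic links with an arbitrary eavesdropper, and for parallel degraded links. In these classes, if adaptation increases User 1's secrecy capacity at all, then no finite number of rounds attains the limit. The loss has order $1/T$ only when $\psi$ has a flat minimum. Otherwise, varying the round lengths and input distributions reduces it to $o(1/T)$, with the exact laws given in Theorem 4.

For other channels we proved only an inner bound. Round boundaries that depend on the received signals are not covered.

## Appendix A: Proof of Lemma 1

The property in the lemma passes to convex combinations by concatenating codes, and to limits because $\delta$ is arbitrary. It therefore suffices to treat $q(P)$, with $4\delta$ in place of $\delta$. We suppress integer rounding, and "small" means exponentially small in $n$.

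We use two standard facts [19]. Let $(V^n,W^n)$ be i.i.d., and let $\phi$ be an independent, uniformly random function from $\mathcal V^n$ to $\{0,1\}^{nr}$.

- **(SW)** If $r\ge H(V|W)+\delta$, then $V^n$ can be recovered from $(\phi,\phi(V^n),W^n)$ with small error probability.
- **(H)** Let $G$ take at most $2^{nr_0}$ values, and let $\phi$ be independent of $(V^n,W^n,G)$. If $r=0$ or $r\le H(V|W)-r_0-\delta$, then $d(\phi(V^n)|G,W^n,\phi)$ is small, uniformly in the choice of $G$.

Fact (H) is the leftover hash lemma. It applies because, outside a small event,
$$P(V^n|G,W^n)\le\frac{P(V^n|W^n)}{P(G|W^n)}\le2^{-n(H(V|W)-r_0-\delta/2)}.$$

*Step 1: Binning.* Draw the inputs i.i.d. from $P$. Using independent random functions, form strings from $V_1^n$ and $V_2^n$ at the following rates.

| From $V_1^n$ | Rate | From $V_2^n$ | Rate |
|---|---|---|---|
| $G_1$ | $H(V_1)-A+\delta$ | $G_2$ | $H(V_2)-B+\delta$ |
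| $(S,F)$ | $[A-2\delta]^+$ | $(K,O)$ | $[B-2\delta]^+$ |
| $S$ | $[g-4\delta]^+$ | $K$ | $[b-2\delta]^+$ |

All distances below are averaged over these functions. By (SW), each user recovers the other's sequence from its own input, its output and the corresponding $G_i$. By (H), the quantities
$$d(S,F|G_1),\qquad d(K,O|G_2),\qquad d(K|G_2,V_1^n,Z^n)\tag{9}$$
are small. The last of these uses $H(V_2|V_1,Z)=H(V_2)-L$.

*Step 2: Secrecy of $S$.* We show that $d(S|G_1,G_2,Z^n)$ is small. We may assume $g>4\delta$, since $S$ is empty otherwise.

If $g=A-C-J$, apply (H) with $W=(V_2,Z)$ and $G=G_1$, using $H(V_1|V_2,Z)=H(V_1)-C-J$.

Otherwise $g=A-C-[L-B]^+$. Split $G_2=(G',G'')$, where $G'$ has rate $[H(V_2)-\max\{L,B\}-\delta]^+$. Then $G''$ has rate at most $[L-B]^++2\delta$, and $d(G'|V_1^n,Z^n)$ is small by (H).

At a small cost in total variation, make $G'$ uniform and independent of $(V_1^n,Z^n)$, keeping the conditional law of $G''$ given these three variables. For each value of $G'$, apply (H) with $W=Z$ and $G=(G_1,G'')$. The permitted rate is at least
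$$H(V_1)-C-\big(H(V_1)-A+[L-B]^++3\delta\big)-\delta=g-4\delta,$$
as required.

Together with the last term of (9), this shows that $d(S,K|G_1,G_2,Z^n)$ is small. Fix functions for which all the preceding errors and distances are small.

*Step 3: Forming the code.* Draw $G_1$ and $G_2$ from their marginals, and draw $S,F,K,O$ uniformly and independently. Each user draws $(V_i^n,X_i^n)$ from its conditional law given that user's strings, using an arbitrary rule if this law is undefined.

The two users' variables were independent in Step 1. By the first two terms of (9), the joint law therefore changes by a small amount. The error probability and $d(S,K|G_1,G_2,Z^n)$ remain small. Both are averages over $(G_1,G_2)$, so some fixed value of this pair gives the required code. ∎

## Appendix B: Proof of Theorem 4

Let $b_{\max}$ be the largest value of $b$. Since $\Psi(u,v)\ge\psi(u)-b_{\max}(v-u)$, every step of a sequence attaining (8) satisfies
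$$b_{\max}(u_t-u_{t-1})\ge\Delta_T+\psi(u_{t-1})-\Lambda_\infty.\tag{10}$$

We use two further observations. By compactness, every point attaining $\Psi(u,v)$ is close to the set of points attaining $\psi(w)$ when $(u,v)$ is close to $(w,w)$. Also, the right and left derivatives of $\psi$ at $w$ are the maximum and minimum of $a-b$ over that convex set.

### Part (a)

The bound $\Delta_T\le\beta/T$ follows from (5).

*Step 1: Upper bound on the limit.* Fix $\eta>0$ and take a sequence attaining (8). By (10), the number of steps starting outside $[u_--\eta,u_++\eta]$ is bounded independently of $T$. Hence $T-O(1)$ steps lie inside this interval.

Each step has length at least $\Delta_T/b_{\max}$. If $u_-=u_+$, letting $\eta\to0$ gives $T\Delta_T\to0$.

Suppose $u_-<u_+$, and let $q$ attain the minimum defining $\beta$. Then $\ell_q\ge\Lambda_\infty$ on $[0,1]$ and $\ell_q\le\Lambda_\infty$ on $[u_-,u_+]$. Hence $a=b=\beta$, and $\Psi(u,v)\ge\Lambda_\infty-\beta(v-u)$. Each step thus has length at least $\Delta_T/\beta$, which gives $\limsup T\Delta_T\le\beta(u_+-u_-)$.

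*Step 2: Lower bound on the limit.* Let $u_-<x<y<u_+$, and use equal steps of length $\xi=(y-x)/T$ from $x$ to $y$. By Lemma 3, there are $w\in[x,y]$ and a point $q$, both depending on $T$, with
$$\Lambda_T\le\ell_q(w)-\xi b\le\Lambda_\infty-\xi b.$$
Since $\Lambda_T\to\Lambda_\infty$, every limit point of $(q,w)$ satisfies $\ell_q(w)=\Lambda_\infty$. As $w$ is interior to the flat part, this forces $a=b$ and $c+b=\Lambda_\infty$, so $b\ge\beta$. Thus $\liminf T\Delta_T\ge\beta(y-x)$. Let $x\to u_-$ and $y\to u_+$.

### Part (b)

The unique point attaining $\psi(u^*)$ has $a=b$, because $\psi'(u^*)=0$. Any point with $c+\min\{a,b\}=\Lambda_\infty$ attains $\psi(u^*)$, so this common value is $\beta$.

*Step 1: Converse.* Fix $0<\beta'<\beta$, $\kappa'>\kappa$ and $0<\theta<\pi$. For $u\le v$ near $u^*$, every point attaining $\Psi(u,v)$ has $b\ge\beta'$. Therefore
$$\Psi(u,v)\le\Lambda_\infty+\kappa'(u-u^*)^2-\beta'(v-u).$$
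Put $\omega=\theta/T$ and
$$u_t=u^*+\frac{\beta'\omega}{\kappa'}\tan\big(\omega(t-T/2)\big),\qquad0\le t\le T.$$
(This is the familiar tangent solution for passage through a quadratic bottleneck; compare [20].) All $u_t$ are within $O(1/T)$ of $u^*$. Since $\tan'=1+\tan^2$, we have, uniformly in $t$,
$$\beta'(u_t-u_{t-1})=\frac{\beta'^2\omega^2}{\kappa'}+\kappa'(u_{t-1}-u^*)^2+O(T^{-3}).$$
Lemma 3 gives $\liminf T^2\Delta_T\ge\theta^2\beta'^2/\kappa'$. Let $(\theta,\beta',\kappa')\to(\pi,\beta,\kappa)$.

*Step 2: Points with a small imbalance.* For small $|x|$, let $w$ minimize $\psi(u)-x(u-u^*)$. Then $w\to u^*$ as $x\to0$, and $x$ is a subgradient of $\psi$ at $w$. Hence some point $q(x)$ attaining $\psi(w)$ has $a-b=x$. This point satisfies
$$\ell_{q(x)}(u^*)=\psi(w)-x(w-u^*)=\Lambda_\infty-(1+o(1))\frac{x^2}{4\kappa},\tag{11}$$
and its coordinate $b$ tends to $\beta$ as $x\to0$.

*Step 3: The schedule.* Define $\tau_t$ as in the theorem for $0\le t\le T$, normalized so that $\tau_1+\dots+\tau_T=1$. Then $\tau_0=\tau_T=O(T^{-5/2})$, and $\tau_{t-1}/\tau_t=1+O(1/s)$ uniformly in $t$.

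Fix $\beta'>\beta$, and put
$$x_t=\beta'\,\frac{\tau_{t-1}-\tau_t}{\tau_t},\qquad q_t=q(x_t).$$
The early rounds thus accumulate key, and the late rounds spend it. For large $T$, all $b_t\le\beta'$. Telescoping gives
$$\sum_{t>k}\tau_tx_t=\beta'(\tau_k-\tau_T),\qquad\sum_{t=1}^T\tau_tx_t=0.$$
Since $\ell_{q_t}(u^*)=c_t+b_t+u^*x_t$, every cut satisfies
$$\Gamma_k=\sum_t\tau_t(c_t+b_t)+\sum_{t>k}\tau_tx_t-\tau_kb_k\ \ge\ \sum_t\tau_t\ell_{q_t}(u^*)-\beta'\tau_T.$$
Moreover,
$$\sum_t\tau_tx_t^2=(4+o(1))\beta'^2\sum_t\big(\sqrt{\tau_t}-\sqrt{\tau_{t-1}}\big)^2=(4+o(1))\frac{\pi^2\beta'^2}{T^2}.$$
The last equality follows from Riemann sums, because $\sin^2$ and $\cos^2$ have the same integral over $[0,\pi]$. By (11),
$$\limsup_T T^2\big(\Lambda_\infty-\min_k\Gamma_k\big)\le\pi^2\beta'^2/\kappa.$$
Let $\beta'\downarrow\beta$.

### Part (c)

*Step 1: A sharp minimum gives exponential decay.* Assume $\Delta_T>0$, and take a sequence attaining (8). Put
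$$y_t=\Delta_T+\gamma|u_t-u^*|\in[\Delta_T,\Delta_T+\gamma].$$
By (10), each step to the right of $u^*$ multiplies $y_t$ by at least $1+\gamma/b_{\max}$. Each step to the left of $u^*$ divides it by at least this factor. At least $(T-1)/2$ steps lie on one side, so
$$(1+\gamma/b_{\max})^{(T-1)/2}\le1+\gamma/\Delta_T.$$

*Step 2: A geometric lower bound.* Let $u^*<1$ minimize $\psi$, and let $0<r<1$. Suppose that every point attaining $\psi(u^*)$ has $b>ra$.

By compactness, there are $\eta,\zeta>0$ such that every point attaining $\Psi(u,v)$, for $u^*\le u\le v\le u^*+\eta$, has $b-ra\ge\zeta$. Put $u_t=u^*+\eta r^{T-t}$. If $q$ attains the maximum on step $t$, then
$$\Psi(u_{t-1},u_t)=\ell_q(u^*)-\eta r^{T-t}(b-ra)\le\Lambda_\infty-\eta\zeta r^T.$$
Lemma 3 gives
$$\Delta_T\ge\eta\zeta r^T.\tag{12}$$

*Step 3: Necessity of sharpness.* Formula (8) is invariant under exchanging $a$ with $b$ and replacing $(u,v)$ by $(1-v,1-u)$. If the minimum is not sharp, we may therefore assume that the right derivative of $\psi$ vanishes at a minimizer $u^*<1$.

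Every point attaining $\psi(u^*)$ then has $a\le b$. It also has $b>0$, since $a=b=0$ would give $\Lambda_1=\Lambda_\infty$. Hence (12) holds for every $r<1$, and $\Delta_T^{1/T}\to1$.

*Step 4: The exact ratio.* By the same symmetry, it suffices to treat a sharp minimum at $u^*=0$. Every point attaining $\psi(0)$ has $c+b=\Lambda_\infty>\Lambda_1$, so $b>0$. Let $\rho$ be the least value of $b/a$ among these points, with $b/0=\infty$. Sharpness gives $0<\rho<1$, and (12) holds for every $r<\rho$.

For the matching upper bound, use a point with $b/a=\rho$ in all rounds, with lengths $\tau_t\propto\rho^t$. Then $\Gamma_{k+1}-\Gamma_k=\tau_kb-\tau_{k+1}a=0$. Every cut therefore equals $\Gamma_T=\Lambda_\infty-\tau_Tb$, so $\Delta_T\le b\rho^{T-1}$. ∎

## References

[1] C. E. Shannon, "Two-way communication channels," *Proc. 4th Berkeley Symp. Math. Stat. Prob.*, vol. 1, 1961.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

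[3] E. Ardestanizadeh, M. Franceschetti, T. Javidi, and Y.-H. Kim, "Wiretap channel with secure rate-limited feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] E. Tekin and A. Yener, "Achievable rates for two-way wire-tap channels," *Proc. IEEE ISIT*, 2007.

[5] X. He and A. Yener, "The role of feedback in two-way secure communications," arXiv:0911.4432.

[6] A. El Gamal, O. O. Koyluoglu, M. Youssef, and H. El Gamal, "Achievable secrecy rate regions for the two-way wiretap channel," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] A. J. Pierrot and M. R. Bloch, "Strongly secure communications over the two-way wiretap channel," *IEEE Trans. Inf. Forensics Security*, vol. 6, 2011.

[8] C. Qi, Y. Chen, A. J. H. Vinck, and X. Tang, "Effects of feedback on the one-sided secrecy of two-way wiretap through multiple transmissions," arXiv:1707.05932.

[9] Y. Chen and M. Hayashi, "Two-way wiretap channel under mixed secrecy constraint," arXiv:2607.20172.

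[10] M. Hayashi and Y. Chen, "Adaptive coding for two-way wiretap channels with one-sided strong secrecy," arXiv:2609.13832.

[11] H. Ahmadi and R. Safavi-Naini, "Secret key establishment over a pair of independent broadcast channels," arXiv:1001.3908.

[12] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," arXiv:1601.00899.

[13] M. Braverman, A. Garg, D. Pankratov, and O. Weinstein, "From information to exact communication," *Proc. ACM STOC*, 2013.

[14] Y. Chen, O. O. Koyluoglu, and A. Sezgin, "Individual secrecy for broadcast channels with receiver side information," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[15] X. Tang, R. Liu, P. Spasojević, and H. V. Poor, "Interference assisted secret communication," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

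[17] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[18] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[19] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

[20] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Commun. Math. Phys.*, vol. 74, 1980.
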